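# Gaps in the Asymptotic Eigenvalue Distribution for Causal 2D-AR Models under Spline Upscaling

Claude

*Autonomous unpublished manuscript*

## Abstract

This report takes up an observation made in [1]: the ordered nonzero eigenvalues of the autocorrelation matrix of an upscaled 2D-AR image display jumps, which the Toeplitz approximation misses. We ask how many jumps there are. We treat the Linear kernel with any correlation coefficient $0<\rho<1$, and the B-splines of higher even order (such as the cubic one) with transcendental $0<\rho<1$. Section 1 shows that a factor $L/M>1$ in lowest terms produces exactly $M-1$ jumps, for all but finitely many sampling phases per period. It then shows that, for a dense $G_\delta$ set of real factors, the asymptotic distribution of the nonzero eigenvalues is supported on a Cantor set, so that the jumps are dense. Section 2 proves that any finite set of jumps persists in the sample autocorrelation matrix of a sufficiently narrow block, under the additive model of quantization noise.

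## 1 Asymptotic Eigenvalue Distribution of the Autocorrelation Matrix of an Upscaled Image

As in [1, 2], a genuine image is modeled by a causal first-order 2D-AR field. With an untruncated filter, this is a centered Gaussian array $X$ with
$$\mathrm E[X_{ii'}X_{kk'}]=\sigma_S^2A_{ik}A_{i'k'},\qquad A_{ik}=\frac{\rho^{|i-k|}}{1-\rho^2},\qquad 0<\rho<1 .$$
Upscaling by a real factor $\xi>1$, with phase $\varphi$ and kernel $h$, gives $Y=HXH^T$, where
$$H_{li}=h(l/\xi+\varphi-i),\qquad l,i\in\mathbb Z .$$
We call the integers *nodes* and the points $l/\xi+\varphi$ *samples*. Rows and columns of $Y$ are correlated through $D=HAH^T$, whose $N\times N$ section is denoted by $D_N$. Throughout, $h$ is the centered B-spline of even order $k_w$, with Fourier transform
$$\hat h(\theta)=\big(\sin(\theta/2)/(\theta/2)\big)^{k_w}\ge0 .$$
The Linear and B-spline kernels of [1] correspond to $k_w=2$ and $k_w=4$. Our two theorems assume that
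$$k_w=2,\quad\text{or}\quad \rho\text{ is transcendental.}\tag{1}$$

In [1], the matrix $H^TH$ is replaced by a Toeplitz average, which makes the scree plot of the nonzero eigenvalues of $D_N$ asymptotically continuous. The authors note that the true plot has discontinuities, most visibly for the Linear kernel at $\xi=4/3$ and $\xi=8/5$. We will see that, outside exceptional phases, there are exactly two in the first case and four in the second. The harder question is whether such jumps come only from periodicity and disappear at irrational factors. We will show that for a generic factor, in the sense of Baire, the plot is continuous on no interval.

For irrational $\xi$ the matrix $D$ is quasi-periodic, and Cantor spectrum for such operators has a long history. For the almost Mathieu operator, Bellissard and Simon [3] obtained it for generic parameters, and Avila and Jitomirskaya [4] for all irrational frequencies. Further analytic potentials are covered by Ge, Jitomirskaya and You [5] and, under positive Lyapunov exponent, by Goldstein and Schlag [6] and Han, Schlag and Yang [7]. Outside the analytic class there are results for large cosine-like $C^2$ potentials [8, 9], Sturmian potentials [10] and discontinuous monotone potentials [11]. Others concern typical potentials rather than a given one [12, 13].

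These results do not cover $D$. Its coefficients are prescribed and contain no large parameter. They are only finitely smooth in the phase, with a corner in the Linear case, and for the cubic B-spline the eigenvalue equation has order six. We borrow the Baire scheme of [3] and the idea, from [8, 6], that gaps arise where rising and falling eigenvalue curves avoid a crossing. In place of multiscale analysis, we minimize a crossing number over rational factors. This number plays a role similar to that of Avila's acceleration [14] in the analytic case.

In the following subsections we describe the exact distribution (Section 1.1), count its gaps for rational factors (Section 1.2), construct gaps common to all phases (Section 1.3), and pass to irrational factors (Section 1.4).

### 1.1 Asymptotic Distribution without the Toeplitz Approximation

Let $(Vf)_i=f_{i+1}$ and $U=(1-\rho V)^{-1}$, so that $A=UU^T$ and $A^{-1}=1+\rho^2-\rho(V+V^T)$. Define
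$$R=H^TH,\qquad J=U^TRU,\qquad G_\lambda=R-\lambda A^{-1}.$$
Then $J-\lambda=U^TG_\lambda U$, and $G_\lambda$ is banded. We write $J_{\xi,\varphi}$ when the parameters matter.

By [15], a separated set whose consecutive points have distances bounded by a constant smaller than one is a set of stable sampling for the splines $\sum_if_ih(\cdot-i)$, $f\in\ell^2$. Hence $R$ and $J$ are bounded below by positive constants. Moreover,
$$J(\varphi+1/\xi)=J(\varphi),\qquad J_{i+1,k+1}(\varphi)=J_{ik}(\varphi-1).\tag{2}$$

Since $H$ is local and the entries of $U$ decay exponentially, $\operatorname{tr}D_N^p=\sum_{1\le i\le N/\xi}(J^p)_{ii}+O(1)$ for each $p\ge1$. By (2), the diagonal of $J^p$ is a continuous function sampled along a circle rotation, so its averages converge. The eigenvalue distribution of $D_N$ therefore tends to
$$(1-\xi^{-1})\delta_0+\xi^{-1}\mu,\qquad\text{where}\quad\int\chi\,d\mu=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\chi(J)_{ii}$$
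for continuous $\chi$. The *asymptotic scree plot* is
$$q(t)=\inf\{\lambda:\mu((\lambda,\infty))\le t\},\qquad 0<t<1 .$$
With eigenvalues in decreasing order, $\lambda_{\lceil tN/\xi\rceil}(D_N)\to q(t)$ at continuity points of $q$. The jumps of $q$ correspond exactly to the bounded gaps of $\operatorname{supp}\mu$. This support lies in the compact set
$$\mathcal E(\xi)=\bigcup_\varphi\operatorname{spec}J_{\xi,\varphi}.$$

Now let $\xi=L/M$ in lowest terms. The restriction $J(\varphi,\omega)$ of $J$ to sequences with $f_{i+M}=e^{\mathrm i\omega}f_i$ is an $M\times M$ Hermitian matrix, inner products being taken over one period. Denote its eigenvalues by
$$\lambda_1(\varphi,\omega)\ge\dots\ge\lambda_M(\varphi,\omega)>0 .$$
They are even in $\omega$ and, by (2), $1/L$-periodic in $\varphi$. The range of $\lambda_j(\varphi,\cdot)$ is the $j$-th *band*. The bands make up $\operatorname{spec}J_{\xi,\varphi}$, and $\mu$ is the law of $\lambda_j(\varphi,\omega)$ for uniform $j$ and $\omega$.

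No sample crosses a node while $0<\varphi<1/L$. Thus $J(\varphi,\omega)$ is a polynomial in $\varphi$ on $[0,1/L]$. For bounded $\xi$, its degree and the norms of its coefficients are bounded independently of $L$ and $M$.

By Rellich's theorem [16, Ch. II], a Hermitian matrix depending analytically on a real parameter has analytic eigenvalues and an analytic orthonormal eigenbasis $\psi_j$, after relabeling. Let a dot denote $\partial_\varphi$. Differentiating the eigenvalue equation gives, in this labeling,
$$\langle\psi_k,\dot J\psi_j\rangle=\dot\lambda_j\delta_{jk}\qquad\text{whenever }\lambda_k=\lambda_j.\tag{3}$$
The ordered eigenvalues are piecewise analytic, and statements about their slopes refer to the analytic pieces.

### 1.2 Asymptotic Distribution for Rational Factors

For $k\ge3$, arrange the $kM$ numbers $\lambda_j(\varphi,2\pi a/k)$, $0\le a<k$, as $z_1\ge z_2\ge\cdots$. A total positivity argument, given in Appendix A, shows that
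$$z_p>z_{p+1}\qquad\text{for every odd }p<kM.\tag{4}$$
In particular, no value occurs three times. Taking $k=4$, we see that eigenvalues at $\omega=0,\pi$ are at most double. Since $\omega=\pm\pi/2$ give the same eigenvalues, we also see that
$$J(\varphi,\pi/2)\text{ has simple eigenvalues for every }\varphi.\tag{5}$$

We first locate the possible gaps. Put $\omega_j=0$ for even $j$ and $\omega_j=\pi$ for odd $j$. We claim that the intervals
$$\big(\lambda_{j+1}(\varphi,\omega_j),\ \lambda_j(\varphi,\omega_j)\big),\qquad 1\le j<M,\tag{6}$$
meet no band. Otherwise, by continuity, one of them contains an eigenvalue $\lambda$ at some $\omega=2\pi a/k$ with $k\ge3$ odd and $0<a<k$. This eigenvalue also occurs at $-\omega$. By (4), an odd number of values exceed $\lambda$, both in the list for $k$ and in the list for $2k$. Pairing opposite frequencies, we find that the number of eigenvalues above $\lambda$ is odd at $\omega=0$ and even at $\omega=\pi$. But this number equals $j$ at $\omega_j$, a contradiction.

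The bands are thus pairwise disjoint whenever $J(\varphi,0)$ and $J(\varphi,\pi)$ have simple eigenvalues. Fix $\omega\in\{0,\pi\}$ and $M\ge2$. The discriminant of the characteristic polynomial of $J(\varphi,\omega)$ is a polynomial in $\varphi\in[0,1/L]$. We show that it is not identically zero under (1).

*Linear kernel.* If the discriminant vanishes identically, two analytic eigenvalues coincide. Let $\lambda$ be their value and $a$ their right slope at $\varphi=0$. Let $\mathcal F$ be the two-dimensional space of real solutions of $G_\lambda f=0$ with $f_{i+M}=e^{\mathrm i\omega}f_i$, at $\varphi=0$. By (3), with $f=U\psi$,
$$\langle f,\dot R(0^+)f\rangle=a\langle f,A^{-1}f\rangle,\qquad f\in\mathcal F .$$
The reflection $i\mapsto-i$ preserves $A$ and $\mathcal F$, and takes $R(\varphi)$ to $R(-\varphi)$. Hence the left derivative satisfies the same identity with $-a$.

Now $\langle f,Rf\rangle$ is the sum of the squares of the linear interpolant of $f$ at $L$ consecutive samples. At $\varphi=0$ exactly one sample per period lies on a node, and only its term has unequal one-sided derivatives. Subtracting the two identities gives
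$$f_0(f_1-2f_0+f_{-1})=a\langle f,A^{-1}f\rangle,\qquad f\in\mathcal F.\tag{7}$$
Some nonzero $f\in\mathcal F$ has $f_0=0$, so $a=0$.

Since $G_\lambda$ is tridiagonal with positive off-diagonal entries, the map $f\mapsto(f_0,f_1)$ is injective on $\mathcal F$. Some $f\in\mathcal F$ therefore has $f_0\ne0$. By symmetry $R_{0,-1}=R_{01}$, so the equation at node $0$ reads
$$(R_{01}+\lambda\rho)(f_1-2f_0+f_{-1})+\big(r_0-\lambda(1-\rho)^2\big)f_0=0,$$
where $r_i$ is the $i$-th row sum of $R$. Together with (7), this gives $\lambda=r_0/(1-\rho)^2$. On the other hand, Poisson summation and $\hat h\ge0$ give
$$r_i=\sum_lh(l/\xi-i)=\xi\sum_k\hat h(2\pi k\xi)\cos(2\pi k\xi i)\le r_0 .$$
As $R$ is symmetric with nonnegative entries, $\|J\|\le r_0/(1-\rho)^2=\lambda$. Thus $z_1=z_2$ in the list for $k=4$, contradicting (4).

*Transcendental $\rho$.* Take $\varphi=0$ and consider $R+b(V+V^T)$ on the same $M$-dimensional space of sequences. The multiple eigenspaces of $V+V^T$ are spanned by pairs $(e^{\pm\mathrm i\theta i})_{i}$ with $0<\theta<\pi$ and $M\theta\equiv\omega\pmod{2\pi}$. The off-diagonal entry of $R$ on such a pair is $\sum_{l=0}^{L-1}g(l/\xi)^2$, where
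$$g(t)=\sum_ie^{\mathrm i\theta i}h(t-i)=\sum_k\hat h(\theta+2\pi k)e^{\mathrm i(\theta+2\pi k)t}.$$
Summing over $l$, this entry equals
$$L\sum_{(k+k')M\equiv-M\theta/\pi\ (\mathrm{mod}\ L)}\hat h(\theta+2\pi k)\,\hat h(\theta+2\pi k').$$
It is positive, because $M\theta/\pi$ is an integer and $\gcd(L,M)=1$. Each double eigenvalue of $V+V^T$ thus splits to first order under the perturbation $R/b$.

The discriminant of $R+b(V+V^T)$ is consequently a nonzero polynomial in $b$, and its coefficients are rational. If $\lambda$ were a double eigenvalue of $J(0,\omega)$, then $b=\lambda\rho$ would be a root, and $\lambda(1+\rho^2)$ would be an eigenvalue of the corresponding matrix. Both numbers would be algebraic, and so would their ratio $\rho+1/\rho$. This is impossible, so $J(0,\omega)$ has simple eigenvalues.

Since each band carries mass $1/M$, we have proved the following.

**Theorem 1.** *Assume (1), and let $\xi=L/M>1$ be in lowest terms. For all but finitely many $\varphi$ modulo $1/L$, the support of $\mu$ has exactly $M$ components. The scree plot $q$ then has exactly $M-1$ jumps. They occur at $t=j/M$, $1\le j<M$, and skip the intervals (6).*

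As an example, take the Linear kernel with $\xi=3/2$ and $\varphi=0$. At $\omega=\pi$ we have $V+V^T=0$ and $R=\operatorname{diag}(11/9,8/9)$. Halfway through the nonzero eigenvalues, the plot drops by the factor $11/8$, whatever the value of $\rho$.

### 1.3 Gaps Common to All Phases

An irrational factor comes arbitrarily close to every phase, so a gap can survive only if it is common to all phases. Theorem 1 does not provide such gaps, since the intervals (6) may move with $\varphi$ by more than their length.

Assume (1), and fix nonempty bounded open intervals $\Xi\subset(1,\infty)$ and $\Lambda\subset(0,\infty)$. Our goal in this subsection is to show that
$$\Lambda\not\subset\mathcal E(\xi)\quad\text{for some rational }\xi\in\Xi.\tag{8}$$

For $\xi=L/M$, let $n_\xi(\lambda,\omega)$ be the number of pairs $(j,\varphi)$ with $0\le\varphi<1/L$ and $\lambda_j(\varphi,\omega)=\lambda$. Its mean over $\omega$ is the *crossing number* $\nu_\xi(\lambda)$. For a continuous $F\ge0$, define the finite measure
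$$\Phi_\xi^F(B)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{1/L}\sum_j\mathbf 1_B(\lambda_j)\,F(\dot\lambda_j)\,d\varphi\,d\omega .$$
For $F(x)=|x|$, a change of variables on the monotone pieces shows that this measure has density $\nu_\xi$.

We need three lemmas, proved in Appendices B and C.

**Lemma 1.** *If $F\ge0$ is convex, $I$ is a compact interval, and rationals $\xi_n$ converge to a rational $\xi_0>1$, then $\limsup\Phi^F_{\xi_n}(I)\le\Phi^F_{\xi_0}(I)$.*

**Lemma 2.** *Let $\xi_0=L_0/M_0$. Suppose that a compact interval $I$ misses $\operatorname{spec}J_{\xi_0,\varphi_0}$ for some $\varphi_0$, and let $I'$ be a nondegenerate compact interval in its interior. Choose $\xi_n=L_n/M_n$ with $L_0M_n-M_0L_n=1$ and $L_n\to\infty$. Then, uniformly in $\varphi$, every band of $J_{\xi_n,\varphi}$ that meets $I'$ has length $O(L_n^{-2})$.*

The third lemma describes the eigenvalue curves of $\xi_n$, magnified around a level $E_n$:
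$$\eta_{n,j}(s,\omega)=L_n\big(\lambda_j(s/L_n,\omega)-E_n\big),\qquad 0\le s\le1 .$$
Magnification leaves slopes unchanged.

**Lemma 3.** *In the setting of Lemma 2, let $\sigma_n$ be finite positive measures on $I'$. Along a subsequence, there are levels $E_n$ in the middle half of $I'$ with the following properties.*

*(a) For every $W>0$,*
$$L_n\,\sigma_n\big([E_n-W/L_n,\,E_n+W/L_n]\big)\le6\pi(1+W^2)\,\sigma_n(I')/|I'| .$$

*(b) After shifting the index $j$, each bounded set of levels is met by only finitely many indices. Each curve $\eta_{n,j}$ either leaves every bounded set or converges, uniformly in $(s,\omega)$, to a function $\eta_j(s)$ with $\eta_j(0)=\eta_j(1)$. The limit curves can be relabeled, with multiplicities, as functions analytic on $[0,1]$ with uniformly bounded slopes. We call these functions strands.*

*(c) Let $\zeta_1,\dots,\zeta_m$ be the strands through a point $(s_*,u_*)$. Then*
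$$p_n(s,u,\omega)=\prod_{j:\,\eta_j(s_*)=u_*}\big(\eta_{n,j}(s,\omega)-u\big)$$
*extends analytically in $s$, and continuously in $(u,\omega)$, to a fixed complex disc about $s_*$. There it converges to $\prod_a(\zeta_a(s)-u)$, uniformly in $s$, $\omega$ and bounded $u$. If $\zeta_1,\dots,\zeta_m$ are identical, the slopes of these $m$ curves converge to $\zeta_1'$, uniformly in $\omega$ and in $s$ near $s_*$.*

The values of the strands at $s=0$ will be called *end values*. By (b), they are also the values at $s=1$. A level $u$ is *ordinary* if it is not an end value, a critical value of a strand, or a level where two different strands meet. By analyticity, each bounded interval contains only finitely many other levels.

Let $N(u)$ count the crossings of an ordinary level $u$ by strands. By (b) and (c), for large $n$ each crossing is accounted for by exactly one strictly monotone piece of a curve. Hence, for small $\epsilon,c>0$ and large $n$, the interval $I_n=E_n+[u-\epsilon,u+\epsilon]/L_n$ satisfies
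$$I_n\cap\operatorname{spec}J_{\xi_n,0}=\emptyset,\qquad|\dot\lambda_j|\ge c\ \text{ if }\lambda_j\in I_n,\qquad n_{\xi_n}(\lambda,\omega)=N(u)\ \text{ for all }\lambda\in I_n\text{ and all }\omega.\tag{9}$$
We call an interval with these three properties *regular, with count $N(u)$*.

**The minimal crossing number.** Call $\lambda$ *blocked* for $\xi$ if $\lambda\notin\operatorname{spec}J_{\xi,\varphi}$ for at least one $\varphi$. The blocked levels form an open set.

Every band has length $O(1/M)$. Indeed, after conjugation by $\operatorname{diag}(e^{\mathrm i\omega i/M})$, the $\omega$-derivative of $J(\varphi,\omega)$ has norm at most $M^{-1}\sup_i\sum_k|i-k||J_{ik}|$. By Theorem 1 the bands are disjoint at some phase, and disjoint closed intervals shorter than $\Lambda$ cannot cover it. Thus $\Lambda$ contains blocked levels for every $L/M\in\Xi$ with $M$ large, and
$$\nu_*=\inf_{\xi\in\Xi\cap\mathbb Q}\ \operatorname*{ess\,inf}_{\lambda\in\Lambda\text{ blocked for }\xi}\ \nu_\xi(\lambda)$$
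is finite.

In the setting of Lemma 2, with $\xi_0\in\Xi$ and $I\subset\Lambda$, all levels in $I'$ are blocked for $\xi_n$ except a set of measure $O(1/L_n)$. Therefore
$$\int_{I'}(\nu_{\xi_n}-\nu_*)_+\,d\lambda\le\int_{I'}\nu_{\xi_n}\,d\lambda-\nu_*|I'|+o(1).\tag{10}$$
By (9), we also have $N(u)\ge\nu_*$ at every ordinary level.

**The minimum is attained on a regular interval.** Given $\delta>0$, choose $\xi_0$ and a blocked Lebesgue point of $\nu_{\xi_0}$ in $\Lambda$ at which $\nu_{\xi_0}<\nu_*+\delta$. Around it, choose $I'\subset I\subset\Lambda$ as in Lemma 2, with the mean of $\nu_{\xi_0}$ over $I'$ at most $\nu_*+\delta$.

Put $\sigma_n=(\nu_{\xi_n}-\nu_*)_+\,d\lambda$ on $I'$. Lemma 1 and (10) give $\limsup\sigma_n(I')\le\delta|I'|$. By Lemma 3(a), (9) and Fatou's lemma,
$$\int_{-1}^1\big(N(u)-\nu_*\big)\,du\le12\pi\delta .$$
Some ordinary $u$ thus has $\nu_*\le N(u)\le\nu_*+6\pi\delta$. Since $\delta$ is arbitrary, $\nu_*$ is an integer. Taking $6\pi\delta<1$, we obtain a rational factor in $\Xi$ and a regular interval in $\Lambda$ with count $\nu_*$.

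If $\nu_*=0$, this proves (8). We suppose from now on that $\nu_*>0$ and derive a contradiction.

**A second magnification has monotone strands.** Rename the factor and regular interval just obtained as $\xi_0$ and $I$, with slope bound $c$. Choose $I'$ and $\xi_n$ as in Lemma 2. For the convex function
$$F(x)=\max(|x|,c)=|x|+F_0(x),\qquad F_0(x)=(c-|x|)_+,$$
regularity gives $\Phi^F_{\xi_0}(I')=\nu_*|I'|$. By Lemma 1 and (10), the measures
$$\sigma_n=(\nu_{\xi_n}-\nu_*)_+\,d\lambda+\Phi^{F_0}_{\xi_n}$$
have mass tending to zero on $I'$. Apply Lemma 3 to them, so that the left side of (a) tends to zero for each $W$.

The first term of $\sigma_n$ shows, as before, that $N(u)=\nu_*$ for almost every real $u$. The second shows that
$$\int_0^{2\pi}\!\!\int_0^1\sum_j\mathbf 1_{\{|\eta_{n,j}|\le W\}}\,\big(c-|\partial_s\eta_{n,j}|\big)_+\,ds\,d\omega\longrightarrow0 .$$
A strand $\zeta$ meets different strands at only finitely many points, and elsewhere (c) gives convergence of slopes. Hence $|\zeta'|\ge c$ on all of $[0,1]$.

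Every strand is thus strictly increasing or strictly decreasing. The number of strands reaching a level is then constant between consecutive end values, so it equals $\nu_*$ at every level that is not an end value.

**Two opposite strands meet at a level that is not an end value.** We must avoid end values because the dependence on the phase is not analytic across $s=0$.

The net number of upward crossings of a level does not depend on how the curves are labeled. It is zero, since $\eta_j(0)=\eta_j(1)$. As $\nu_*>0$, every ordinary level is crossed by both an increasing and a decreasing strand. Slopes are bounded, so the starting values of each kind are unbounded above and below.

Take the starting value of an increasing strand. Let $t_1$ be the first larger value at which a decreasing strand $\zeta_-$ starts, and let $t_0$ be the end value immediately preceding $t_1$. Then an increasing strand $\zeta_+$ starts at $t_0$. Both strands finish at end values, so
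$$\zeta_+(0)=t_0,\quad\zeta_+(1)\ge t_1,\qquad\zeta_-(0)=t_1,\quad\zeta_-(1)\le t_0 .$$
They therefore meet at a point $(s_*,u_*)$ with $t_0<u_*<t_1$.

**The meeting lowers the crossing number.** Exactly $\nu_*$ strands reach the level $u_*$, all at interior points and with nonzero slope. At a point where $m$ of them do so, the limit product in (c), with $u=u_*$, has a zero of order exactly $m$.

Take small disjoint discs about these points. By Rouché's theorem, there is $\epsilon>0$ such that the corresponding functions $p_n(\cdot,u,\omega)$ have $\nu_*$ zeros in total in the discs, for all large $n$, all $\omega$ and $|u-u_*|\le\epsilon$. Shrinking $\epsilon$, uniform convergence shows that every solution $s\in[0,1]$ of $\eta_{n,j}(s,\omega)=u$ is one of these zeros. A solution shared by several curves is a zero of at least that order. Thus the levels $E_n+u/L_n$ are blocked (at phase $0$), and
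$$n_{\xi_n}(E_n+u/L_n,\omega)\le\nu_*,\tag{11}$$
with strict inequality if one of the zeros is not real.

Among the limit curves through $(s_*,u_*)$, the lowest one, say $\eta_j$, lies below both $\zeta_+$ and $\zeta_-$ near $s_*$. It therefore has a strict local maximum at $s_*$. For large $n$, the curve $\eta_{n,j}(\cdot,\pi/2)$ has a local maximum at some $s_n\to s_*$, with value $u_n\to u_*$.

Fix such an $n$. By (5), no other curve passes through $(s_n,u_n)$ at $\omega=\pi/2$. For $u$ slightly above $u_n$, the function $p_n(\cdot,u,\pi/2)$ thus has no real zero near $s_n$. By Rouché's theorem it still has a zero there, which must be nonreal. This nonreal zero persists on an open set of pairs $(u,\omega)$, where (11) is strict.

Averaging over $\omega$, we obtain $\nu_{\xi_n}<\nu_*$ on an interval of blocked levels in $\Lambda$. This contradicts the definition of $\nu_*$ and completes the proof of (8).

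### 1.4 Asymptotic Distribution for Irrational Factors

For each $\lambda$, the set of factors with $\lambda\notin\mathcal E(\xi)$ is open (Appendix B). By (8), the set $\{\xi>1:\Lambda\not\subset\mathcal E(\xi)\}$ is therefore open and dense for each $\Lambda$. Intersect these sets over all $\Lambda$ with rational endpoints, and remove the rational factors. By Baire's theorem, we obtain a dense $G_\delta$ set of irrational factors for which $\mathcal E(\xi)$ contains no interval.

It remains to exclude atoms of $\mu$. For irrational $\xi$, equidistribution and (2) give, for every Borel set $B$ and every node $i$,
$$\mu(B)=\xi\int_0^{1/\xi}\mathbf 1_B(J_{\xi,\varphi})_{ii}\,d\varphi .$$
In particular, $\mu$ does not depend on the phase.

Each open interval between consecutive nodes contains a sample. For $\lambda>0$, the outermost diagonals of $G_\lambda$, at distance $k_w-1$ from the main one, are consequently positive. Every eigenspace of $J$ thus has dimension at most $2k_w-2$. Summing the last formula over $n$ nodes gives $n\,\mu(\{\lambda\})\le2k_w-2$ for all $n$.

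Hence $\mu$ has no atoms, its support has no isolated points, and $q$ is strictly decreasing. If $q$ were continuous on an interval, its image would be an interval inside $\operatorname{supp}\mu\subset\mathcal E(\xi)$. We arrive at our main result.

**Theorem 2.** *Assume (1). There is a dense $G_\delta$ set of factors $\xi>1$, depending on $h$ and $\rho$, such that for every phase the measure $\mu$ has no atoms and its support is a Cantor set. For these factors, the jumps of $q$ are dense in $(0,1)$.*

The argument does not identify individual factors, nor does it show that they form a set of full Lebesgue measure. The Catmull-Rom and Lanczos kernels are not covered, since their negative lobes invalidate our proof of (4).

## 2 Consequences for Resampling Estimation

The estimator of [1, 2] searches for a drop between consecutive eigenvalues of $\Sigma_{Z_K}=N^{-1}Z_KZ_K^T$, where $Z_K=Y_K+W_K$ is an $N\times K$ block. We now check that the jumps found above also occur in this matrix. We use the additive model of quantization, in which $W_K$ is independent of $Y_K$ and has bounded, centered, i.i.d. entries of variance $\sigma_W^2$. Let $K/N\to\beta\in(0,1]$ and $\bar d=\xi^{-1}\int\lambda\,d\mu$.

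For a unit vector $x\in\mathbb R^K$, the vector $Z_Kx$ has the law of
$$\sigma_S(x^TD_Kx)^{1/2}D_N^{1/2}g+W_Kx,$$
with $g$ standard Gaussian. Its squared norm is a quadratic form of bounded operator norm in $2N$ independent, centered, uniformly subgaussian variables. By the Hanson-Wright inequality [17], $N^{-1}\|Z_Kx\|^2$ deviates from its mean by more than $\tau$ with probability at most $2e^{-cN\min(\tau,\tau^2)}$.

Take $\tau$ to be a large multiple of $\sqrt\beta$, and use a $1/4$-net of at most $9^K$ unit vectors. The Borel-Cantelli lemma gives, almost surely,
$$\limsup\big\|N^{-1}Z_K^TZ_K-\sigma_S^2\bar d\,D_K-\sigma_W^2\big\|\le C\sqrt\beta,$$
with $C$ independent of $\beta$. Suppose that $q$ has a jump of height $\gamma$ at $t$. Weyl's inequality then yields, almost surely and for all $0<t'<t<t''<1$,
$$\liminf\Big[\lambda_{\lceil t'K/\xi\rceil}(\Sigma_{Z_K})-\lambda_{\lceil t''K/\xi\rceil}(\Sigma_{Z_K})\Big]\ge\sigma_S^2\bar d\,\gamma-2C\sqrt\beta .$$

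Any finite set of jumps therefore persists, at the same relative positions, once $\beta$ is small enough. Under the hypotheses of Theorem 1, a sufficiently narrow block shows drops at the indices $jK/L+o(K)$, $1\le j<M$, all inside the signal subspace. For the factors of Theorem 2, the number of such drops tends to infinity as $\beta\to0$.

## A Appendix: Multiplicity of the Eigenvalues

We prove (4) by the compound-matrix method of Gantmacher and Krein, in its cyclic form (see [18]). Put $m=kM$ and let all matrices act on periodic sequences, with $m$ nodes and $kL$ samples per period. The $z_p$ are then the eigenvalues of $AR$. Fix an odd $p<m$, and write $\mathcal C(B)$ for the matrix of $p\times p$ minors of $B$. By the Cauchy-Binet formula, $\mathcal C$ is multiplicative.

Consider a square matrix with ones on the diagonal, $a>0$ on the superdiagonal, and $(-1)^{r-1}a$ in the lower left corner. A nonzero term in one of its $r\times r$ minors matches rows to columns in order, unless it uses the corner. In that case the matching is a cycle of sign $(-1)^{r-1}$. Hence all terms of all these minors are nonnegative.

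A spline is the uniform limit of its coefficient sequences under repeated Lane-Riesenfeld subdivision [19], in which every coefficient is duplicated and neighbors are then averaged $k_w-1$ times. Thus $H$ is a limit of products of duplications, cyclic averages, cyclic shifts and ordered selections of rows. Each has nonnegative minors of odd order, so $\mathcal C(H)\ge0$ entrywise. It follows that $\mathcal C(R)\ge0$. Its diagonal is positive because $R$ is positive definite.

Next, conjugating $1-\rho V$ by $\operatorname{diag}((-1)^i)$ gives a matrix of the above form with $a=\rho$ and $r=m-p$. By Jacobi's formula for the minors of an inverse, the entries of $\mathcal C(U)$ are its complementary minors divided by $1-\rho^m$. They are therefore nonnegative. They are positive on the diagonal and, in one of the two orders, for any two index sets that differ by moving one index one step.

These moves connect all index sets. Hence $\mathcal C(AR)=\mathcal C(U)\mathcal C(U)^T\mathcal C(R)$ is nonnegative and irreducible, with positive diagonal. By the Perron-Frobenius theorem, its largest eigenvalue $z_1\cdots z_p$ strictly exceeds $z_1\cdots z_{p-1}z_{p+1}$. This proves (4).

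## B Appendix: Dependence on the Resampling Factor

**Proof of Lemma 1.** Let $\chi\ge0$ be continuous with compact support, and set
$$X_T=\frac1T\int_0^Te^{\mathrm itJ}\dot Je^{-\mathrm itJ}\,dt,\qquad\Psi_T(\xi)=\int_0^{1/\xi}\big[\chi(J)F(X_T)\big]_{00}\,d\varphi .$$
For $\xi=L/M$, the intervals $[-i,-i+1/L)$, $0\le i<M$, tile $\mathbb R/\xi^{-1}\mathbb Z$. By (2), and with the basis of (3),
$$\Psi_T(\xi)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{1/L}\sum_j\chi(\lambda_j)\,\langle\psi_j,F(X_T)\psi_j\rangle\,d\varphi\,d\omega .$$
Since $\langle\psi_j,X_T\psi_j\rangle=\dot\lambda_j$, Jensen's inequality gives $\Psi_T(\xi)\ge\int\chi\,d\Phi_\xi^F$. As $T\to\infty$, the entries of $X_T$ between different eigenspaces tend to zero, so $X_T\to\operatorname{diag}(\dot\lambda_j)$ by (3). Hence $\Psi_T(\xi_0)\to\int\chi\,d\Phi^F_{\xi_0}$.

Now fix $T$. For almost every $\varphi$, no sample of the factor $\xi_0$ lies on a node. For such $\varphi$, the uniformly bounded and banded matrices $R$ and $\dot R$ converge entrywise, and thus strongly, as $\xi_n\to\xi_0$. The same then holds for $\chi(J)F(X_T)$, so $\Psi_T(\xi_n)\to\Psi_T(\xi_0)$ by dominated convergence. Therefore
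$$\limsup\int\chi\,d\Phi^F_{\xi_n}\le\Psi_T(\xi_0).$$
Let $T\to\infty$, and then let $\chi$ decrease to $\mathbf 1_I$. ∎

**Proof of Lemma 2.** There is $c>0$ such that $\|G_\lambda g\|\ge2c\|g\|$ at $(\xi_0,\varphi_0)$, for all $\lambda\in I$ and $g\in\ell^2$. For any $\varphi$, some sample of $(\xi_n,\varphi)$ lies within $1/L_n$ of $\varphi_0+i_0$, for an integer $i_0$. The two sample spacings differ by $1/(L_0L_n)$, and $h$ is Lipschitz. Hence, for a small fixed $\delta>0$ and large $n$, we have $\|G_\lambda g\|\ge c\|g\|$ at $(\xi_n,\varphi)$ whenever $g$ is supported within distance $\ell=\delta L_n$ of $i_0$.

Let $\psi$ be a normalized eigenvector of $J(\varphi,\omega)$ with eigenvalue $\lambda\in I$, and put $f=U\psi$. Then $G_\lambda f=0$ and $\langle f,A^{-1}f\rangle=1$. Take a cutoff $\vartheta$ supported in the window above, equal to one on its middle half, with increments $O(1/\ell)$. Since $G_\lambda$ is banded,
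$$c\|\vartheta f\|\le\|G_\lambda\vartheta f\|=\|[G_\lambda,\vartheta]f\|=O(1/L_n).$$

In the coordinates $f_{i_0+1},\dots,f_{i_0+M_n}$, the matrix $G_\lambda$ depends on $\omega$ only through a bounded number of corner entries. These involve only the values of $f$ near $i_0$ modulo $M_n$. First-order perturbation theory therefore gives
$$\partial_\omega\lambda=\langle f,(\partial_\omega G_\lambda)f\rangle=O(L_n^{-2}).$$
This holds as long as the eigenvalue lies in $I$. For large $n$, a band meeting $I'$ thus stays in $I$ and has the stated length. ∎

**Openness of common gaps.** This is a standard cutoff argument (cf. [20]). If $\lambda\notin\mathcal E(\xi_0)$, compactness gives $\|G_\lambda g\|\ge2c\|g\|$ at $\xi_0$, uniformly in the phase. On a window of $2\ell$ nodes, $G_\lambda$ at $(\xi,\varphi)$ differs by $O(\ell|\xi-\xi_0|)$ from $G_\lambda$ at $\xi_0$ and a suitable phase. For fixed $\ell$ and $\xi$ near $\xi_0$, we thus have $\|G_\lambda g\|\ge c\|g\|$ for all $g$ supported in any such window.

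For $a\in\mathbb Z$, let $\vartheta_a(i)=\cos\big(\frac\pi2(i/\ell-a)\big)$ when $|i/\ell-a|\le1$, and zero otherwise. Then $\sum_a\vartheta_a^2=1$ and $\sum_a\|[G_\lambda,\vartheta_a]g\|^2\le C^2\ell^{-2}\|g\|^2$. Applying the local bound to each $\vartheta_ag$ gives $\|G_\lambda g\|\ge(c-C/\ell)\|g\|$ for all $g\in\ell^2$. Choosing $\ell>C/c$ shows that $\lambda\notin\mathcal E(\xi)$ for $\xi$ near $\xi_0$. ∎

## C Appendix: Magnification of the Eigenvalue Curves

**Proof of Lemma 3.** For a finite positive measure $\sigma$, the function
$$E\longmapsto\int\frac{L_n\,\sigma(d\lambda)}{1+L_n^2(\lambda-E)^2}$$
has integral $\pi\sigma(\mathbb R)$. It exceeds $6\pi\sigma(\mathbb R)/|I'|$ on a set of measure at most $|I'|/6$. Apply this to $\sigma_n$ and to $L_n^{-1}\sum_j\delta_{\lambda_j(0,0)}$, whose mass is at most one. Choose $E_n$ in the middle half of $I'$ outside both exceptional sets. This gives (a), together with
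$$\#\{j:|\eta_{n,j}(0,0)|\le W\}\le6\pi(1+W^2)/|I'|\qquad\text{for all }W .$$

The curves are uniformly Lipschitz in $s$, since $\|\dot J\|$ is bounded. By Lemma 2, on bounded sets of levels they vary by $O(1/L_n)$ in $\omega$. Number them starting from the level zero at $(s,\omega)=(0,0)$. The Arzelà-Ascoli theorem and a diagonal argument give the finiteness and convergence in (b). Periodicity in $\varphi$ gives $\eta_j(0)=\eta_j(1)$.

Now let $m$ limit curves pass through $(s_*,u_*)$, where $s_*\in[0,1]$. Continue
$$K_n(s,\omega)=L_n\big(J(s/L_n,\omega)-E_n\big)$$
from $[0,1]$ to complex $s$ as a polynomial. It is Hermitian for all real $s$. The coefficient bounds of Section 1.1 give $\|K_n(s,\omega)-K_n(s_*,\omega)\|\le C|s-s_*|$ for $|s-s_*|\le1$.

For some $r>0$ and all large $n$, the matrix $K_n(s_*,\omega)$ has $m$ eigenvalues within $r$ of $u_*$ and no others within $3r$. Let $P(s)$ be the Riesz projection for the circle of radius $2r$ about $u_*$, and put $P_*=P(s_*)$. On a disc about $s_*$ independent of $n$ and $\omega$, the resolvent on this circle is uniformly bounded and $\|P(s)-P_*\|\le1/2$. On the range of $P_*$, define
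$$T_n(s,\omega)=(P_*PP_*)^{-1/2}\,P_*K_nPP_*\,(P_*PP_*)^{-1/2}.$$
In orthonormal bases, these are uniformly bounded analytic $m\times m$ matrices. For real $s$ they are Hermitian, and their eigenvalues are the $m$ eigenvalues of $K_n$ inside the circle. In particular $p_n=\det(T_n-u)$, which is continuous in $\omega$.

By Montel's theorem, any sequence $T_n(\cdot,\omega_n)$ has a subsequence converging locally uniformly to an analytic family $T$, Hermitian for real $s$. For $s\in[0,1]$, its eigenvalues are the $m$ limit curves. Rellich's theorem relabels them as analytic germs $\zeta_1,\dots,\zeta_m$, which are unique up to order. These germs exist at every point and have bounded slopes, so they continue to analytic functions on $[0,1]$. This completes (b).

By the identity theorem, every subsequential limit of $p_n$ equals $\prod_a(\zeta_a(s)-u)$. This gives the uniform convergence in (c) on a smaller disc. If the strands are identical, every limit $T$ is the scalar $\zeta_1(s)$, so $\partial_sT_n\to\zeta_1'(s)$ uniformly near $s_*$. The slopes of the eigenvalues of $T_n$ lie in the numerical range of $\partial_sT_n$, which proves the last assertion. ∎
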